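# WHEN DOES A SMALL MERIT VALUE LOCATE A SOLUTION? LORENTZ CONE COMPLEMENTARITY PROBLEMS IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

□ *We study the Lorentz cone complementarity problem for an affine map $F(z)=Mz+q$ on an infinite-dimensional real Hilbert space. We prove that $M+sI$ has closed range for every $s\ge0$ if and only if, for every $q$, each bounded sequence along which the Fischer–Burmeister merit function tends to zero approaches the solution set (which is then nonempty). The resulting error bound on bounded sets is of Hölder type when $M$ is monotone or normal, but not in general. For finite products of such cones with a finite-dimensional symmetric cone, we show that these error bounds hold for all $q$ and all operators near $M$ exactly when $M$ satisfies a P-matrix condition modulo compact operators. In that case they are always of Hölder type.*

**Keywords** Closed range; Error bound; Fredholm operator; Lorentz cone; Merit function.

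**AMS Subject Classification** 90C33; 47A53; 49J53.

## 1. MOTIVATION AND INTRODUCTION

The merit function method has been carried over from Euclidean Jordan algebras to the Lorentz cone of a Hilbert space in [5, 11, 14]. Let $\mathcal H$ be an infinite-dimensional real Hilbert space with a unit vector $e$, and let
$$\Omega=\{x+\lambda e\mid x\perp e,\ \lambda\ge\|x\|\}.$$
Given $F:\mathcal H\to\mathcal H$, the complementarity problem asks for $z$ such that
$$z\in\Omega,\qquad F(z)\in\Omega,\qquad\langle z,F(z)\rangle=0.\tag{1}$$
The natural residual (NR) and Fischer–Burmeister (FB) functions are
$$\phi_{\rm NR}(z,w)=z-(z-w)_+,\qquad\phi_{\rm FB}(z,w)=(z^2+w^2)^{1/2}-z-w,$$
where $(\cdot)_+$ is the projection onto the cone and powers refer to the Jordan product. Put
$$r(z)=\|\phi_{\rm NR}(z,F(z))\|,\qquad\Psi_{\rm FB}(z)=\tfrac12\|\phi_{\rm FB}(z,F(z))\|^2.$$
Both functions vanish exactly at the solutions of (1). Miao and Chen [11, Theorem 3.1] proved that
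$$(3-2\sqrt2)\,r(z)^2\le\Psi_{\rm FB}(z)\le(3+2\sqrt2)\,r(z)^2,\tag{2}$$
and they gave conditions under which the level sets of $\Psi_{\rm FB}$ are bounded.

Suppose that a descent method has produced a bounded sequence with $\Psi_{\rm FB}(z^k)\to0$. In finite dimensions, compactness forces $z^k$ toward the solution set. If $F$ is affine, Łojasiewicz's inequality even gives a Hölder error bound on bounded sets with no further assumption [2, 10]. Neither tool is available in $\mathcal H$. In Example 3.1, $F$ is affine, the level sets are bounded and the solution is unique, yet such a sequence stays away from the solution. We therefore ask:

*For which bounded linear operators $M$ is it true, for every $q$ and $F(z)=Mz+q$, that bounded sequences with $\Psi_{\rm FB}(z^k)\to0$ approach the solution set?*

The distance to the empty set is taken to be $+\infty$, so the property includes the existence of a solution whenever such a sequence exists.

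The error bounds for (1) in [11] assume strong monotonicity or the uniform $P^*$-property, under which there is at most one solution; see also [14]. In finite dimensions, Ye and Zhou [17] gave sufficient conditions for Lipschitzian error bounds over second-order cones. For polyhedral constraints the theory goes back to Robinson [12], and Tuan, Lim, and Yen [15] obtained local error bounds for such problems in Hilbert space. Operators with closed range were used in [6] to bound solution sets of linear complementarity problems. We know of no condition on $M$ that has been shown to be necessary and sufficient for the infinite-dimensional Lorentz cone.

In this article, we show that the answer is: *exactly those $M$ for which $M+sI$ has closed range for every $s\ge0$* (Theorem 3.1). This condition involves neither monotonicity nor the axis $e$. We then pass to finite products of Lorentz cones and a finite-dimensional symmetric cone, that is, to the JB-algebras of finite rank which motivate [11]. There we characterize the operators for which the property survives all small perturbations, and we show that the error bound is then of Hölder type (Theorem 4.1). The criterion is that certain operators $I-D+DM$ be Fredholm. It is a version, modulo compact operators, of the Gabriel–Moré characterization of P-matrices [8], which underlies the error bounds of Chen and Xiang [4]. For one cone, we also obtain Hölder bounds from the closed range condition alone when $M$ is monotone or normal. Finally, we show that Hölder bounds become global when the level sets are bounded.

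## 2. PRELIMINARIES

This section fixes the notation and collects the facts on cones and operators used later.

For $z=x+\lambda e$ and $w=y+\mu e$ with $x,y\perp e$, the Jordan product is $z\circ w=\mu x+\lambda y+\langle z,w\rangle e$. We write
$$\lambda_1(z)=\lambda+\|x\|,\qquad Jz=-x+\lambda e,\qquad\det z=\langle Jz,z\rangle=2\langle z,e\rangle^2-\|z\|^2.$$
The following description of complementary pairs is well known. It leads to the pencil $M-sJ$, used in finite dimensions by Yang and Yuan [16].

**Lemma 2.1.** *Let $u\in\Omega\setminus\{0\}$. Then $v\in\Omega$ and $\langle u,v\rangle=0$ if and only if $v=sJu$ for some $s\ge0$ with $s\det u=0$.*

*Proof.* Sufficiency is clear. For necessity, write $u=x+\lambda e$ and $v=y+\mu e$. If $\mu=0$, take $s=0$. Otherwise equality holds throughout $\lambda\mu=-\langle x,y\rangle\le\|x\|\|y\|\le\lambda\mu$, so $\|x\|=\lambda$ and $y=-(\mu/\lambda)x$. □

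In Section 4 we work in the orthogonal sum
$$\mathbb V=\mathbb V_0\oplus\mathcal H_1\oplus\cdots\oplus\mathcal H_m,\qquad\mathcal K=\mathcal K_0\times\Omega_1\times\cdots\times\Omega_m\qquad(m\ge0).$$
Here $\mathbb V_0$ is a Euclidean Jordan algebra, possibly zero, with symmetric cone $\mathcal K_0$. Each $\mathcal H_i$ is infinite-dimensional, with Lorentz cone $\Omega_i$ and axis $e_i$. Problem (1), $r$ and $\Psi_{\rm FB}$ are defined with $\mathcal K$ in place of $\Omega$, and (2) remains valid by [1, 11].

The function $\phi_{\rm NR}$ is Lipschitz, with constant $1$ in its second argument. For $\phi=\phi_{\rm NR}(z,w)$, Moreau's decomposition gives
$$z-\phi\in\mathcal K,\quad w-\phi\in\mathcal K,\quad\langle z-\phi,w-\phi\rangle=0,\quad(z-\phi)\circ(w-\phi)=0.\tag{3}$$
In particular, $z\circ w=\phi\circ(z+w-\phi)$. For affine $F$, the merit function $\Psi_\alpha(z)=\frac\alpha2\|(z\circ F(z))_+\|^2+\Psi_{\rm FB}(z)$ of [11], with $\alpha\ge0$, is therefore also comparable to $r^2$ on bounded sets. It suffices to work with $r$.

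Let $P_i$ be the orthogonal projection of $\mathbb V$ onto $\mathcal H_i\cap e_i^\perp$, and let $P=\sum_iP_i$. Then $I-P$ has finite rank. For $\theta\in\mathbb R^m$ and a bounded linear operator $M\in\mathcal L(\mathbb V)$, put
$$D_\theta=\sum_i\theta_iP_i,\qquad T_\theta=I-D_\theta+D_\theta M.$$
For $\lambda\in\mathbb R$ and $\rho\ge0$, put
$$\beta(\lambda,\rho)=\tfrac12[(\lambda+\rho)_++(\lambda-\rho)_+],\qquad\kappa(\lambda,\rho)=\tfrac12[(\lambda+\rho)_+-(\lambda-\rho)_+]\in[0,\rho].$$
By the spectral decomposition, the $\mathcal H_i$-component of $u_+$ is
$$\beta(\langle u,e_i\rangle,\|P_iu\|)\,e_i+\theta_iP_iu,\quad\text{where}\quad\theta_i\|P_iu\|=\kappa(\langle u,e_i\rangle,\|P_iu\|).\tag{4}$$
We call $\theta\in[0,1]^m$ a *weight* of $z$ if it satisfies the equations in (4) for $u=z-F(z)$. Every point has a weight, and for continuous $F$ the set of such pairs $(z,\theta)$ is closed. If $\theta$ is a weight of $z$, then
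$$P\phi_{\rm NR}(z,F(z))=Pz-D_\theta(z-F(z)).\tag{5}$$
For $F(z)=Mz+q$, this reads
$$T_\theta z=(I-P)z-D_\theta q+P\phi_{\rm NR}(z,F(z)).\tag{6}$$

**Definition 2.1.** Let $M\in\mathcal L(\mathbb V)$, and let $\mathrm{SOL}(M,q)$ be the solution set for $F(z)=Mz+q$. We say that $M$ has

(a) the *EB-property* if, for every $q$ and every bounded sequence with $r(z^k)\to0$, we have $\operatorname{dist}(z^k,\mathrm{SOL}(M,q))\to0$;

(b) the *Hölder EB-property* if, for every $q$ and every ball, there are $c,\gamma,\delta>0$ such that $\operatorname{dist}(z,\mathrm{SOL}(M,q))\le c\,r(z)^\gamma$ for all $z$ in the ball with $r(z)\le\delta$;

(c) the *essential P-property* if $T_\theta$ is Fredholm for every $\theta\in[0,1]^m$.

Property (a) says that $r$ gives an error bound with some modulus on every ball, and it follows from (b). When $\mathbb V=\mathcal H$, the operator $T_\theta$ is a finite rank perturbation of $(1-\theta)I+\theta M$. In that case (c) means that $M+sI$ is Fredholm for every $s\ge0$.

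Recall that an operator is *upper semi-Fredholm* if it has closed range and finite-dimensional kernel.

**Lemma 2.2.** *Let $T$ be a bounded operator on a Hilbert space.*

(a) *If $T$ has closed range, then $\operatorname{dist}(x,\ker T)\le c\|Tx\|$ for some $c$ and all $x$, and every finite rank perturbation of $T$ has closed range.*

(b) *If $T$ is upper semi-Fredholm, every bounded sequence $\{z^k\}$ with $\{Tz^k\}$ convergent has a convergent subsequence. If it is not, every closed subspace of finite codimension contains an orthonormal sequence with $Tx_n\to0$.*

(c) *The Fredholm operators are those invertible modulo compact operators, and they form an open set. A norm continuous path of upper semi-Fredholm operators that contains an invertible operator consists of Fredholm operators.*

(d) *If the range of $T$ is not closed, there are orthonormal sequences $\{x_n\}$, $\{f_n\}$ and positive numbers $\varepsilon_n\to0$ with $T^*f_n=\varepsilon_nx_n$ and $Tx_n\to0$.*

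*Proof.* Parts (a)–(c) are standard; see [7, Chapter XI] and [9, Section IV.5]. The last assertion of (c) is the continuity of the index.

In (d), zero is an accumulation point of the spectrum of $TT^*$. Choose disjoint intervals $I_n\subset(0,\infty)$ with $\sup I_n\to0$ whose spectral subspaces are nonzero, and a unit vector $f_n$ in each of these subspaces. The vectors $T^*f_n$ are nonzero and mutually orthogonal. Put $\varepsilon_n=\|T^*f_n\|$ and $x_n=T^*f_n/\varepsilon_n$. Both $\varepsilon_n^2$ and $\|Tx_n\|^2$ are at most $\sup I_n$. □

## 3. ERROR BOUNDS AND CLOSED RANGES

In this section $\mathbb V=\mathcal H$, and we answer the question of Section 1. Since $J(JM-sI)=M-sJ$ differs from $M+sI$ by an operator of rank at most one, Lemma 2.2(a) gives
$$M+sI\text{ has closed range}\iff JM-sI\text{ has closed range}.\tag{7}$$
We first prove a lemma which uses the fact that interior points of $\Omega$ are weak limits of boundary points.

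**Lemma 3.1.** *Suppose that $M$ has the EB-property. Let $s\ge0$, $A=JM-sI$ and $\bar z\in\operatorname{int}\Omega$. If*
$$y^k\rightharpoonup0,\qquad Ay^k\to0,\qquad\|y^k\|^2\to\det\bar z,$$
*then there are $h^k\in\mathcal H$ and real numbers $\sigma_k\to0$ such that $h^k-y^k\to0$ and*
$$Ah^k=\sigma_k(\bar z+h^k)\quad\text{for all large }k.\tag{8}$$

*Proof.* Take $q=-JA\bar z$, so that $F(z)=sJz+JA(z-\bar z)$. For $z^k=\bar z+y^k$ we have $\langle z^k,e\rangle\to\langle\bar z,e\rangle>0$ and
$$\|z^k\|^2\to\|\bar z\|^2+\det\bar z=2\langle\bar z,e\rangle^2.$$
Hence the boundary points $u^k=Pz^k+\|Pz^k\|e$ satisfy $z^k-u^k\to0$ and $F(z^k)-sJu^k\to0$. Since $\phi_{\rm NR}(u^k,sJu^k)=0$, we get $r(z^k)\to0$.

The EB-property gives solutions $\bar z+h^k$ with $h^k-y^k\to0$. For large $k$ they are bounded away from zero, so $F(\bar z+h^k)=s_kJ(\bar z+h^k)$ by Lemma 2.1. This is (8) with $\sigma_k=s_k-s$. Finally, $\sigma_k\to0$ because $Ah^k\to0$. □

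**Theorem 3.1.** *An operator $M\in\mathcal L(\mathcal H)$ has the EB-property if and only if $M+sI$ has closed range for every $s\ge0$.*

*Proof. Sufficiency.* Fix $q$ and a bounded sequence with $r(z^k)\to0$. It is enough to show that every such sequence has a subsequence approaching $\mathrm{SOL}(M,q)$. By (3), there are $u^k,v^k\in\Omega$ with
$$\langle u^k,v^k\rangle=0,\qquad u^k-z^k\to0,\qquad v^k-Mu^k-q\to0.$$
If a subsequence of $\{u^k\}$ tends to zero, then $q\in\Omega$, so $0$ is a solution and we are done.

Otherwise, for large $k$, Lemma 2.1 gives $v^k=s_kJu^k$ with $s_k\det u^k=0$, and $s_k=\|v^k\|/\|u^k\|$ is bounded. We may assume $s_k\to s\ge0$. For $A=JM-sI$ we then have $Au^k\to-Jq$. By (7) and Lemma 2.2(a), the affine space
$$L=\{u\mid Au=-Jq\}=\{u\mid F(u)=sJu\}$$
is nonempty and contains points $\ell^k$ with $\ell^k-u^k\to0$.

Let $N=\ker A\cap e^\perp$, and write $\ell^k=a^k+y^k$ with $a^k\perp N$ and $y^k\in N$. The points $a^k$ lie in $L\cap N^\perp$, an affine space of dimension at most one. Passing to a subsequence, we have $a^k\to a$ and $\|y^k\|\to\rho$. Put $\hat z^k=a+\rho y^k/\|y^k\|$ if $\rho>0$, and $\hat z^k=a$ if $\rho=0$. Then $\hat z^k\in L$ and $\hat z^k-u^k\to0$.

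The numbers $\langle\hat z^k,e\rangle$ and $\|\hat z^k\|$ do not depend on $k$, so they equal $\lim_j\langle u^j,e\rangle$ and $\lim_j\|u^j\|$. These two numbers determine both the determinant and membership in $\Omega$. Hence $\hat z^k\in\Omega$ and $s\det\hat z^k=\lim_js_j\det u^j=0$. As $F(\hat z^k)=sJ\hat z^k$, each $\hat z^k$ is a solution.

*Necessity.* Suppose that $M$ has the EB-property and that, for some $s\ge0$, the range of $A=JM-sI$ is not closed. Take $x_n,f_n,\varepsilon_n$ from Lemma 2.2(d) for $T=A$. Pairing (8) with $f_n$ gives
$$\varepsilon_n\langle h^k,x_n\rangle=\sigma_k\langle\bar z+h^k,f_n\rangle\quad\text{for all }n.\tag{9}$$
We will choose $\bar z$ and $y^k$ so that no single number $\sigma_k$ can satisfy all these equations. The choice depends on whether the $f_n$ are asymptotically orthogonal to the approximate kernel of $A$. Define
$$\omega_n(t)=\sup\{|\langle y,f_n\rangle|\mid\|y\|\le1,\ \|Ay\|\le t\},\qquad\omega=\inf_{t>0}\limsup_{n\to\infty}\omega_n(t).$$

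*Case 1: $\omega>0$.* After passing to a subsequence of the triples $(x_n,f_n,\varepsilon_n)$, there are $v_n$ with
$$\|v_n\|\le1,\qquad Av_n\to0,\qquad\langle v_n,f_n\rangle\ge\omega/2,\qquad v_n\rightharpoonup v.$$
Here $Av=0$ and $\langle v,f_n\rangle\to0$. Thus $\omega/4\le\langle v_n-v,f_n\rangle\le\|v_n-v\|\le2$ for large $n$. Replacing $v_n$ by $(v_n-v)/\|v_n-v\|$, we may assume
$$\|v_n\|=1,\qquad v_n\rightharpoonup0,\qquad Av_n\to0,\qquad\langle v_n,f_n\rangle\ge\omega/8.$$
For each $k$, choose $n(k)>k$ so large that $|\langle x_k,v_{n(k)}\rangle|$, $|\langle x_k,f_{n(k)}\rangle|$ and $\varepsilon_{n(k)}/\varepsilon_k$ are all at most $1/k$. Apply Lemma 3.1 with
$$\bar z=e,\qquad y^k=(x_k+v_{n(k)})/\sqrt2.$$
Since $\langle h^k,x_k\rangle\to1/\sqrt2$, equation (9) with $n=k$ gives $\varepsilon_k=O(|\sigma_k|)$. Since $\liminf_k\langle e+h^k,f_{n(k)}\rangle>0$, equation (9) with $n=n(k)$ gives $|\sigma_k|=O(\varepsilon_{n(k)})$. Together these contradict $\varepsilon_{n(k)}/\varepsilon_k\to0$.

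*Case 2: $\omega=0$.* We construct $\bar z$ by a gliding hump argument. Each $\omega_n$ is nondecreasing, so there are $t_1>t_2>\cdots$ tending to zero with $\limsup_n\omega_n(t_j)<8^{-j}$. Choose $n_1<n_2<\cdots$ such that
$$\omega_{n_j}(t_j)\le8^{-j},\qquad\varepsilon_{n_j}\le8^{-j}t_{j+1}.$$
Put $\bar z=e+\sum_{j\ge1}\pm4^{-j}f_{n_j}$, with the signs chosen so that $|\langle\bar z,f_{n_j}\rangle|\ge4^{-j}$. Then $\|\bar z-e\|=1/\sqrt{15}<1/\sqrt2$, so $\bar z\in\operatorname{int}\Omega$.

Apply Lemma 3.1 with $y^k=\sqrt{\det\bar z}\,x_k$. For large $k$ we have $\|h^k\|\le2$ and $\|\bar z+h^k\|\le4$. We also have $\sigma_k\ne0$, by (9) with $n=k$. Define $j=j(k)$ by
$$t_{j+1}<2|\sigma_k|\le t_j.$$
Then $j(k)\to\infty$. By (8), $\|A(h^k/2)\|\le t_j$, and so $|\langle h^k,f_{n_j}\rangle|\le2\cdot8^{-j}$. Now (9) with $n=n_j$ yields
$$4^{-j}\le|\langle\bar z,f_{n_j}\rangle|\le\frac{2\varepsilon_{n_j}}{|\sigma_k|}+2\cdot8^{-j}\le6\cdot8^{-j},$$
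which is false for $j\ge3$.

Both cases are impossible, and (7) completes the proof. □

The first example below shows that uniqueness and bounded level sets cannot replace the closed range condition. The second shows that this condition implies no particular modulus.

**Example 3.1.** Let $e^\perp=L^2[1,2]$ and $(Bx)(t)=tx(t)$. Put $M(x+\lambda e)=-Bx+3\lambda e$ and $q=-e$. The operator $M$ is self-adjoint and invertible, and $\langle Mz,z\rangle\ge\frac12\|z\|^2$ on $\Omega$. Hence $F$ is an $R_{02}$-function and the level sets of $\Psi_{\rm FB}$ are bounded (see Proposition 5.1).

Since $B$ has no eigenvectors, Lemma 2.1 shows that $e/3$ is the only solution. Take unit vectors $x_k\perp e$ with $Bx_k-x_k\to0$, and let $z^k=(e+x_k)/2$. Then $F(z^k)-Jz^k\to0$, so $r(z^k)\to0$. However, $\|z^k-e/3\|\ge1/2$.

**Example 3.2.** Let $0<\eta_n\le1/n$. On the Hilbert sum $X=\bigoplus_{n\ge1}\mathbb R^2$ define
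$$G=\bigoplus_{n\ge1}\begin{pmatrix}1/n&-\eta_n\\ \eta_n&1/n\end{pmatrix}.$$
Let $e^\perp=X\oplus X$ and $E(a,b)=(b,Gb)$. Put $M(x+\lambda e)=-x-Ex$ and $q=e$. For real $\sigma\ne0$, the operator $G-\sigma I$ is invertible, and hence so is $E-\sigma I$. The range of $E$ is the graph of $G$, which is closed. By Theorem 3.1, $M$ has the EB-property.

A nonzero solution $x+\lambda e$ satisfies $s\lambda=1$, $\|x\|=\lambda$ and $Ex=(s-1)x$, which forces $s=\lambda=1$. Let $u_n$ be a unit vector in the $n$th summand of $X$, let $x_n$ be the normalization of $(u_n,u_n/n)$, and put $z^n=\frac n{n+1}(e+x_n)$. Then
$$r(z^n)\le\|F(z^n)-(1+\tfrac1n)Jz^n\|\le\eta_n,\qquad\operatorname{dist}(z^n,\mathrm{SOL}(M,q))\ge\frac1{n+1}.$$
The $\eta_n$ may decrease arbitrarily fast. For $\eta_n=2^{-n}$, the Hölder EB-property already fails.

## 4. HÖLDER ERROR BOUNDS AND THEIR STABILITY

We now turn to the general space $\mathbb V$. With two Lorentz cones, closed ranges no longer suffice.

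**Example 4.1.** Let $\mathbb V$ consist of two copies of the space in Example 3.1. Put $M(z_1,z_2)=(-x,-Bx/2)$, where $z_1=x+\lambda e$, and let $q=(e,e)$. On the range of $P$,
$$T_\theta(x,y)=\big((1-2\theta_1)x,\ (1-\theta_2)y-\theta_2Bx/2\big).$$
Since $B$ is invertible, every $T_\theta$ has closed range. At a solution we have $\|x\|\le1$, hence $\|Bx/2\|<1$, and hence $z_2=0$. Yet $r(e+x_k,e+x_k)\to0$ for unit vectors $x_k\perp e$ with $Bx_k-2x_k\to0$.

We will show that the EB-property has an exact characterization in $\mathbb V$ once it is required to persist under perturbation of $M$. We begin with a local estimate, valid also for nonlinear $F$. Its proof adapts Simon's use of the Lyapunov–Schmidt reduction [13]. The nonsmoothness of $\phi_{\rm NR}$ is handled by treating the weight as an independent variable.

We use Łojasiewicz's inequality in the following form [2, Section 6]. If $h\ge0$ is a continuous subanalytic function on a closed ball of $\mathbb R^d$ and has a zero there, then $\operatorname{dist}(p,h^{-1}(0))\le c\,h(p)^\gamma$ on the ball, for some $c,\gamma>0$.

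**Proposition 4.1.** *Let $S$ be the solution set for $F:\mathbb V\to\mathbb V$. Suppose that $F$ is real analytic near $z^*\in S$ and that $M=F'(z^*)$ has the essential P-property. Then there are $c,\gamma>0$ such that $\operatorname{dist}(z,S)\le c\,r(z)^\gamma$ for all $z$ near $z^*$.*

*Proof.* The cube $[0,1]^m$ is compact, and $r\le1$ near $z^*$. It therefore suffices to fix $\bar\theta\in[0,1]^m$ and prove the estimate for those $z$ near $z^*$ that have a weight $\theta$ near $\bar\theta$. If $\bar\theta$ is not a weight of $z^*$, there are no such $z$. So assume that it is.

The map $G(z,\theta)=Pz-D_\theta(z-F(z))$ is analytic near $(z^*,\bar\theta)$ in $\mathbb V\times\mathbb R^m$, and it vanishes at that point by (5). Its derivative in $z$ there is the Fredholm operator $T_{\bar\theta}-(I-P)$. Let $N$ and $X$ be the kernel and range of this operator, with orthogonal projections $Q_N$ and $Q_X$. Consider
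$$\Lambda(z,\theta)=\big(Q_N(z-z^*),\ \theta,\ Q_XG(z,\theta)\big)\in N\times\mathbb R^m\times X.$$
The derivative of $\Lambda$ at $(z^*,\bar\theta)$ is invertible, so $\Lambda$ has an analytic, Lipschitz local inverse [3, Chapter 4]. For $p$ in a small closed ball about $(0,\bar\theta)$ in the finite-dimensional space $N\times\mathbb R^m$, let $\zeta(p)$ be the $\mathbb V$-component of $\Lambda^{-1}(p,0)$.

If $\theta$ is a weight of $z$ and $p=(Q_N(z-z^*),\theta)$, then (5) gives
$$\|z-\zeta(p)\|\le c_1\|G(z,\theta)\|\le c_1r(z).$$
Since $r$ is Lipschitz near $z^*$, the function $h=r\circ\zeta$ satisfies $h(p)\le c_2r(z)$.

The projection onto $\mathcal K_0$ is semialgebraic. By (4), $r(z)$ is thus a semialgebraic function of finitely many analytic functions of $z$, namely the coordinates of $(I-P)z$ and $(I-P)F(z)$ and the numbers
$$\|P_iz\|^2,\qquad\langle P_iz,P_iF(z)\rangle,\qquad\|P_iF(z)\|^2.$$
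Hence the continuous function $h$ has a semianalytic graph. Moreover, $h(0,\bar\theta)=0$, and $\zeta$ is Lipschitz and maps $h^{-1}(0)$ into $S$. Łojasiewicz's inequality now gives
$$\operatorname{dist}(z,S)\le c_1r(z)+c_3h(p)^\gamma\le c_1r(z)+c_3(c_2r(z))^\gamma.$$
This proves the estimate with exponent $\min\{1,\gamma\}$. □

For the converse direction we need one more lemma. Fix a unit vector $b_i$ in the range of each $P_i$, and let $Y$ be the span of all the $e_i$ and $b_i$.

**Lemma 4.1.** *Let $M\in\mathcal L(\mathbb V)$ and $\theta\in[0,1]^m$, and let $\{x_n\}$ be orthonormal with $T_\theta x_n\to0$. Then there are $\bar z\in Y$, $q\in Y+MY$ and a subsequence along which $r(\bar z+x_n)\to0$. Along this subsequence, the weights of any points $\hat z^n$ with $\hat z^n-\bar z-x_n\to0$ converge to $\theta$.*

*Proof.* Put $d_n=(I-M)x_n$. Then $d_n\rightharpoonup0$, $(I-P)d_n\to0$ and $x_n-D_\theta d_n\to0$. Pass to a subsequence with $\|b_i+P_id_n\|\to\rho_i$ for each $i$. By weak lower semicontinuity, $\rho_i\ge1$. Set $\tau_i=(2\theta_i-1)\rho_i$, so that $\beta(\tau_i,\rho_i)=\kappa(\tau_i,\rho_i)=\theta_i\rho_i$. Define
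$$\bar u=\sum_i(\tau_ie_i+b_i),\qquad\bar z=\sum_i\theta_i(\rho_ie_i+b_i),\qquad q=\bar z-\bar u-M\bar z.$$
For $z^n=\bar z+x_n$ we have $z^n-F(z^n)=\bar u+d_n$. By (4),
$$(\bar u+d_n)_+=\bar z+D_\theta d_n+o(1)=z^n+o(1),$$
so $r(z^n)\to0$. Also $\hat z^n-F(\hat z^n)=\bar u+d_n+o(1)$. The $i$th coordinate of a weight of $\hat z^n$ therefore tends to $\kappa(\tau_i,\rho_i)/\rho_i=\theta_i$. □

**Theorem 4.1.** *For $M\in\mathcal L(\mathbb V)$, the following are equivalent.*

(a) *$M$ has the essential P-property.*

(b) *For every $q$, every bounded sequence with $\Psi_{\rm FB}(z^k)\to0$ has a subsequence converging in norm to a solution.*

(c) *Every operator in some norm neighborhood of $M$ has the Hölder EB-property.*

(d) *Every operator in some norm neighborhood of $M$ has the EB-property.*

*Proof.* (a)⇒(b). Pass to a subsequence along which $(I-P)z^k$ converges and weights $\theta^k$ of $z^k$ converge to some $\theta$. By (2) and (6), $T_\theta z^k$ converges. Lemma 2.2(b) gives a convergent subsequence, and its limit is a zero of $r$.

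(a)⇒(c). By Lemma 2.2(c) and compactness of the cube, (a) is an open condition. It thus suffices to treat $M$ itself. If the Hölder EB-property fails, there are $q$ and a bounded sequence with
$$r(z^k)\le1/k,\qquad\operatorname{dist}(z^k,\mathrm{SOL}(M,q))>k\,r(z^k)^{1/k}.$$
By (b), a subsequence converges to a solution. This contradicts Proposition 4.1.

(c)⇒(d) is immediate.

It remains to show that (b) and (d) both fail when (a) fails. We proceed in four steps.

*Step 1: a singular sequence.* We have $T_0=I$. Moving along a ray from the origin, we find $\theta^*\in[0,1]^m$ such that $T_{t\theta^*}$ is Fredholm for $0\le t<1$ but not for $t=1$. By Lemma 2.2(c), $T_{\theta^*}$ is not upper semi-Fredholm. Hence there is an orthonormal sequence $\{x_n\}\subset Y^\perp$ with $T_{\theta^*}x_n\to0$. Lemma 4.1 now shows that (b) fails.

*Step 2: choice of a subsequence.* Fix $\eta\in(0,1]$ and put $\bar\theta=\theta^*/(1+\eta)$. Since $T_{\bar\theta}$ is Fredholm, there is a bounded operator $R$ with $RT_{\bar\theta}=I+C$ and $C$ compact. Let $U$ be a compact neighborhood of $\bar\theta$ in the cube on which $B_\theta=I+R(T_\theta-T_{\bar\theta})$ is invertible. For $\theta\in U$ put
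$$R_\theta=B_\theta^{-1}R,\qquad C_\theta=B_\theta^{-1}C,\qquad\Gamma_\theta=\eta(I-R_\theta).$$
Then $R_\theta T_\theta=I+C_\theta$, and the set
$$\mathcal C=\big\{R_\theta((I-P)a-D_\theta p)-C_\theta b\ \big|\ \theta\in U,\ a,b\in\mathbb V,\ p\in Y+MY,\ \|a\|,\|b\|,\|p\|\le1\big\}$$
is relatively compact.

The functions $\theta\mapsto\langle\Gamma_\theta x_n,x_n\rangle$ are uniformly bounded and equicontinuous on $U$. A subsequence therefore converges uniformly to a function $g$. Furthermore, $\langle\,\cdot\,,x_n\rangle\to0$ uniformly on relatively compact sets. This applies to $\mathcal C$ and, for each fixed $j$, to $\{\Gamma_\theta x_j,\Gamma_\theta^*x_j\mid\theta\in U\}$. Selecting terms one at a time and renumbering, we may assume that
$$|\langle y,x_n\rangle|\le4^{-n},\qquad|\langle\Gamma_\theta x_j,x_n\rangle-g(\theta)\delta_{jn}|\le4^{-j-n}\tag{10}$$
for all $y\in\mathcal C$, $\theta\in U$ and $j,n\ge1$.

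*Step 3: the perturbation.* Let $W$ vanish on the orthogonal complement of $\{x_n\}$, and set
$$Wx_{2k-1}=x_{2k-1}+2^{-k}x_{2k},\qquad Wx_{2k}=x_{2k}-2^{-k}x_{2k-1}.$$
Then $\|W\|\le2$ and $Wx_n-x_n\to0$. Define $M'=M-\eta(I-M)W$. This operator agrees with $M$ on $Y$, and $\|M'-M\|\le2\eta\|I-M\|$. The operators $T'_\theta$ associated with $M'$ satisfy
$$T'_\theta=I-D_\theta(I-M)(I+\eta W)=T_\theta(I+\eta W)-\eta W.\tag{11}$$
In particular, $T'_{\bar\theta}x_n=T_{\theta^*}x_n+o(1)\to0$. Apply Lemma 4.1 to $M'$ and $\bar\theta$ to obtain $\bar z\in Y$ and $q\in Y+MY$.

Suppose that $M'$ has the EB-property. Then, along a subsequence, there are $\hat z^n\in\mathrm{SOL}(M',q)$ with $\hat z^n-\bar z-x_n\to0$. These solutions are bounded, their weights eventually lie in $U$, and
$$\langle\hat z^n,x_n\rangle\to1.\tag{12}$$

*Step 4: such solutions do not exist.* Let $z\in\mathrm{SOL}(M',q)$ have a weight $\theta\in U$, and let $L\ge\max\{1,3\|z\|,\|q\|\}$. Apply $R_\theta$ to (6), written for $M'$, and use (11). This gives
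$$z+\Gamma_\theta Wz=R_\theta((I-P)z-D_\theta q)-C_\theta(z+\eta Wz)\in L\,\mathcal C.$$
Expand $Wz$ in the vectors $x_j$, with coefficients bounded by $L$, and pair with $x_n$. Writing $g=g(\theta)$, we obtain from (10)
$$|\langle z,x_n\rangle+g\langle Wz,x_n\rangle|\le2L\,4^{-n}.$$
For $a=\langle z,x_{2k-1}\rangle$ and $b=\langle z,x_{2k}\rangle$, it follows that
$$|(1+g)a-2^{-k}gb|\le8L\,16^{-k},\qquad|(1+g)b+2^{-k}ga|\le8L\,16^{-k}.$$
Squaring and adding yields
$$\big((1+g)^2+4^{-k}g^2\big)(a^2+b^2)\le128L^2\,256^{-k}.$$
The first factor is at least $4^{-k}((1+g)^2+g^2)\ge4^{-k}/2$. Hence $a^2+b^2\le256L^2\,64^{-k}$, and so $|\langle z,x_n\rangle|\le16L\,2^{-n}$ for all $n$.

A single $L$ serves for all the $\hat z^n$, which contradicts (12). Thus $M'$ lacks the EB-property. Since $\eta$ can be arbitrarily small, (d) fails. □

**Remark.** Suppose that the ranges of the $P_i$ are copies of one Hilbert space, and that the compression of $M$ to their sum is $(a_{ij}I)$ plus a compact operator, for a real $m\times m$ matrix $A=(a_{ij})$. Then (a) says that $\det(I-D+DA)\ne0$ for all diagonal matrices $0\le D\le I$. This determinant is affine in each entry of $D$. Its values at the vertices of the cube are $1$ and the principal minors of $A$. Hence (a)–(d) hold exactly when $A$ is a P-matrix (compare [8]), which explains the name.

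For one cone and two familiar classes of operators, the closed range condition already gives a Hölder bound, even if some kernels are infinite-dimensional.

**Proposition 4.2.** *Let $M\in\mathcal L(\mathcal H)$ be monotone or normal. Then the EB-property and the Hölder EB-property are equivalent. For monotone $M$, they hold if and only if $M$ has closed range. For normal $M$, they hold if and only if the complex spectrum of $M$ has no accumulation point in $(-\infty,0]$.*

*Proof.* If $M$ is monotone, then $M+sI$ is invertible for $s>0$. A normal operator has closed range exactly when zero is not an accumulation point of its spectrum. Theorem 3.1 therefore gives both criteria for the EB-property. It remains to derive the Hölder bound when all the ranges are closed.

In both cases, $N_s:=\ker(M+sI)$ equals $\ker(M^*+sI)$ for all $s\ge0$. For monotone $M$ and $s=0$, this holds because $Mx=0$ implies $\langle(M+M^*)x,x\rangle=0$ and hence $(M+M^*)x=0$, and likewise for $M^*$. It follows that the spaces $N_s$ are mutually orthogonal, that all their closed subspaces reduce $M$, and that $M+sI$ is invertible on $N_s^\perp$. In particular, $M+s'I$ is invertible for all $s'\ne s$ near any given $s\ge0$. So only finitely many $N_s$ are nonzero.

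Fix $q$. For each infinite-dimensional $N_s$, put $Z_s=N_s\cap\{e,q\}^\perp$ and choose a unit vector $n_s\in Z_s$. Let $\mathcal H'$ be the orthogonal complement of the sum of the spaces $Z_s\cap n_s^\perp$. It contains $e$ and $q$, reduces $M$, and is invariant under $(\cdot)_+$ by (4). The restriction of $M+sI$ to $\mathcal H'$ is Fredholm for every $s\ge0$. Theorem 4.1, with $m=0$ if $\dim\mathcal H'<\infty$, gives the Hölder estimate on balls of $\mathcal H'$.

Given $z\in\mathcal H$, choose an orthogonal operator $O$ that preserves each $Z_s$, fixes their common orthogonal complement pointwise, and sends the $Z_s$-component of $z$ to a multiple of $n_s$. Then $Oz\in\mathcal H'$. Since $O$ commutes with $M$ and fixes $e$ and $q$, it preserves $r$ and $\mathrm{SOL}(M,q)$. The estimate for $Oz$ therefore gives the estimate for $z$. □

For instance, $M=0$ and $M=-I$ have the Hölder EB-property, although by Theorem 4.1 both are limits of operators without the EB-property.

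## 5. BOUNDED LEVEL SETS AND GLOBAL ERROR BOUNDS

We return to $\mathbb V=\mathcal H$ and remove the restriction to bounded sets. Following [11], $F$ is an *$R_{02}$-function* if
$$\liminf_{k\to\infty}\frac{\lambda_1(z^k\circ F(z^k))}{\|z^k\|^2}>0$$
whenever $\|z^k\|\to\infty$, $(-z^k)_+/\|z^k\|\to0$ and $(-F(z^k))_+/\|z^k\|\to0$. It is shown in [11] that this condition bounds the level sets of $\Psi_\alpha$ for $\alpha>0$. For affine maps, a standard homogeneity argument gives the following.

**Proposition 5.1.** *Let $F(z)=Mz+q$ and $r_0(z)=\|\phi_{\rm NR}(z,Mz)\|$. The following are equivalent.*

(a) *$F$ is an $R_{02}$-function.*

(b) *There is $\mu>0$ with $r_0(z)\ge\mu\|z\|$ for all $z$.*

(c) *All level sets of $\Psi_{\rm FB}$ are bounded.*

*If $M+sI$ has closed range for every $s\ge0$, they are also equivalent to $\mathrm{SOL}(M,0)=\{0\}$.*

*Proof.* The function $r_0$ is positively homogeneous, so (b) holds exactly when $\{r_0\le1\}$ is bounded. Since $|r-r_0|\le\|q\|$, (b) and (c) are equivalent by (2).

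If (b) fails, there are unit vectors $d^k$ with $r_0(d^k)\to0$. By (3), the sequence $z^k=kd^k$ violates (a).

Conversely, let $\{z^k\}$ violate (a), and put
$$d^k=z^k/\|z^k\|,\qquad u^k=(d^k)_+,\qquad v^k=F(z^k)_+/\|z^k\|.$$
Then $u^k-d^k\to0$ and $v^k-Md^k\to0$. As $\langle z,w\rangle\le\lambda_1(z\circ w)$, we have $\langle u^k,v^k\rangle\to0$ along a subsequence. For $u,v\in\Omega$ and $\phi=\phi_{\rm NR}(u,v)$, (3) gives
$$\|\phi\|^2=\langle u,v\rangle-\langle u,v-\phi\rangle-\langle u-\phi,v\rangle\le\langle u,v\rangle.$$
Hence $r_0(d^k)\to0$ along that subsequence, and (b) fails.

Finally, (b) implies $\mathrm{SOL}(M,0)=\{0\}$. Under the closed range condition, the converse follows from Theorem 3.1 applied with $q=0$. □

**Proposition 5.2.** *Suppose that $M\in\mathcal L(\mathcal H)$ has the Hölder EB-property and $\mathrm{SOL}(M,0)=\{0\}$. Then, for each $q$, either $\inf\Psi_{\rm FB}>0$, or (1) is solvable and there are $c,\gamma>0$ with*
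$$\operatorname{dist}(z,\mathrm{SOL}(M,q))\le c\big(\Psi_{\rm FB}(z)^{\gamma/2}+\Psi_{\rm FB}(z)^{1/2}\big)\quad\forall z\in\mathcal H.$$

*Proof.* By Theorem 3.1 and Proposition 5.1, $r(z)\ge\mu\|z\|-\|q\|$. Hence $\{r\le1\}$ lies in a ball. If $\inf\Psi_{\rm FB}=0$, the EB-property gives a solution $z^*$. Take $\delta\le1$ as in Definition 2.1(b) for this ball. The Hölder estimate covers all $z$ with $r(z)\le\delta$. If $r(z)>\delta$, then
$$\|z-z^*\|\le\frac{r(z)+\|q\|}{\mu}+\|z^*\|\le c'r(z).$$
The conclusion follows from (2). □

These hypotheses cover every affine map with the uniform $P^*$-property of [11]. Indeed, that property implies $\lambda_1(z\circ Mz)\ge\rho\|z\|^2$ for some $\rho>0$, so $\mathrm{SOL}(M,0)=\{0\}$. On $\{e,M^*e\}^\perp$ we have $z\circ Mz=\langle z,Mz\rangle e$, so each $M+sI$ with $s\ge0$ is bounded below there. By Lemma 2.2(b) and (c), all these operators are Fredholm, and Theorem 4.1 applies. For this class, [11, Proposition 4.2] gives an explicit exponent. Proposition 5.2 does not, but it also applies to problems with many solutions.

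## 6. CONCLUDING REMARKS

For affine problems over one infinite-dimensional Lorentz cone, we have shown that the FB merit function gives an error bound on bounded sets for every $q$ exactly when all the operators $M+sI$, $s\ge0$, have closed range. Over a JB-algebra of finite rank, such bounds persist under small perturbations of $M$ exactly when $M$ has the essential P-property, and they are then of Hölder type. Two questions are left open here: to characterize the Hölder EB-property of a fixed operator that is neither monotone nor normal, and to characterize the EB-property of a fixed operator when $m\ge2$. Examples 3.2 and 4.1 show that closed ranges alone answer neither.
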